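# The Price of an Unknown Contamination Level in Adversarially Robust Gaussian Change Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for change point detection under dynamic Huber contamination take the contamination proportion as an input. We determine how far this requirement can be relaxed when the inliers are Gaussian with known variance one. We ask that a procedure should not overestimate the number of change points under any contamination up to a level $\bar\varepsilon$, and should find all jumps of size at least $\kappa$ when the actual level is a smaller $\varepsilon$.

We work in the regime $z=2\kappa^{-1}\log\{1/(1-\bar\varepsilon)\}\to\infty$, with $\bar\varepsilon$ bounded away from one, at most $K\ge2$ change points and error probability $\delta\to0$. The task is impossible at every spacing once $\varepsilon$ exceeds
$$\varepsilon_*=\kappa\sqrt{(1-\bar\varepsilon)/(8\pi)}\;z^{-2}e^{-z^2/2}$$
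by a fixed factor. Below this level, the critical spacing is asymptotic to
$$\frac z\kappa\cdot\frac{\big(\sqrt{\log(1/\delta)}+\sqrt{\log(K/\delta)}\big)^2}{\varepsilon_*-\varepsilon+\varepsilon\log(\varepsilon/\varepsilon_*)} .$$
We prove the lower bound for all procedures. An algorithm attains it, including the constant, whenever the spacing is of larger order than the uncontaminated detection boundary. The algorithm also localises at the uncontaminated rate. Finally, we show that scanning rules can be suboptimal by an unbounded factor.

## 1 Introduction

A monitoring system that reacts to changes can be attacked by feeding it changes that did not happen. Li and Yu [6] modelled such attacks by letting the contamination distribution in Huber's model vary with time. For inliers with variance at most $\sigma^2$, sample size $n$ and minimal spacing $L$, they located the detection boundary at $\kappa/\sigma\asymp\sqrt{\varepsilon'}$, where $\varepsilon'=\max\{\varepsilon,\log(n)/L\}$.

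Their scanning algorithm ARC needs $\varepsilon$ as an input. They also proposed a variant, aARC, which selects $\varepsilon$ from the data by treating the inliers as Gaussian, and they assessed it numerically. This raises the question of what any method that learns $\varepsilon$ can guarantee.

An example shows the difficulty. Let $\varphi$ be the standard normal density. Then $0.8\,\varphi(x)\le\varphi(x-0.05)$ for all $x>-4.4$. An adversary who controls a fifth of the data can therefore make $\mathcal N(0,1)$ look like clean $\mathcal N(0.05,1)$, except in the far left tail. By switching between this attack and its mirror image, the adversary fakes a jump of size $0.1$ in data that appear uncontaminated. Only observations more than four standard deviations out distinguish the fake from a real jump.

We quantify this difficulty for Gaussian inliers with known variance, and for jumps of smaller order than the level $\bar\varepsilon$ against which protection is required. We make three contributions.

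- In Section 2 we prove a lower bound with an explicit constant. It identifies an exponentially small critical contamination level and an exponentially large critical spacing. For fixed $\bar\varepsilon$ and error probability $n^{-c}$, the boundary $\sqrt{\varepsilon'}$ is replaced by $\log\{1/(1-\bar\varepsilon)\}\sqrt{2/\log(1/\varepsilon')}$ as $\varepsilon'\to0$.

- In Section 3 we attain both critical values up to a factor $1+o(1)$, provided that $\kappa^2L/\log(n/L)\to\infty$. The localisation error is $O\{\kappa^{-2}\log(K/\delta)\}$, so the exponential cost falls on the spacing alone.

- The exponential factor in the critical spacing multiplies a term of order $\log(K/\delta)$, which does not involve the length of the series. In Section 3.3 we show that for scanning rules, such as ARC with any choice of estimator, it multiplies $\log(n/h)$, where $h$ is the window width.

### 1.1 Related literature

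The closest work is that of Luo and Gao [7]. They showed that a confidence interval for a Gaussian mean which is valid for all $\varepsilon\le0.05$ has optimal length of order $(\log n)^{-1/2}+\{\log(1/\varepsilon)\}^{-1/2}$. The insight that the usable information lies in extreme quantiles is theirs, and our problem shares this mechanism. A rate of this form determines the required sample size only up to a constant power. We determine the spacing up to a factor $1+o(1)$, together with its dependence on $\varepsilon$, $\delta$ and the number of change points. Wang, Chai and Gao [12] study adaptive intervals in a Gaussian two-groups model.

Robust change point methods include [1, 3, 6]. Tang, Chen, Li and Yu [8] obtain nearly optimal online detection delays under dynamic contamination, with an algorithm that takes $\varepsilon$ as an input. For the uncontaminated problem we refer to Verzelen et al. [10].

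Several of our tools are borrowed. Clipped likelihood ratios and least favourable pairs are due to Huber [5]; see [9] for recent work on robust binary testing. Uniform control of overestimation follows Frick, Munk and Sieling [4]. Selecting candidates on one subsample and testing them on another is familiar from variable selection [13].

### 1.2 Problem setup

**Assumption 1.** The observations $Y_1,\dots,Y_n$ are independent, with
$$Y_i\sim(1-\varepsilon_i)\,\mathcal N(f_i,1)+\varepsilon_iH_i ,$$
where the $H_i$ are arbitrary distributions. We write $\mathcal M(f,\varepsilon)$ for the set of such joint laws with $\max_i\varepsilon_i\le\varepsilon$.

The change points $\eta_1<\dots<\eta_{K(f)}$ of $f\in\mathbb R^n$ are the indices $i$ with $f_i\ne f_{i+1}$. Let $\mathcal F(\kappa,L,K)$ be the set of signals with at most $K$ change points, all jumps of absolute size at least $\kappa$ and all segments of length at least $L$.

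**Definition 1.** Consider a possibly randomised procedure that reports $\widehat K$ change points.

- It is *safe* if $\mathbb P\{\widehat K>K(f)\}\le\delta$ for all $f\in\mathbb R^n$ and $\mathbb P\in\mathcal M(f,\bar\varepsilon)$.
- It is *successful* if $\mathbb P\{\widehat K=K(f)\}\ge1-\delta$ for all $f\in\mathcal F(\kappa,L,K)$ and $\mathbb P\in\mathcal M(f,\varepsilon)$.

A procedure that adapts to the contamination level should have both properties. A strong adversary can hide small jumps, but should not be able to add any. Define
$$a=\log\frac1{1-\bar\varepsilon},\qquad z=\frac{2a}{\kappa},\qquad \varepsilon_*=\frac{\kappa\sqrt{1-\bar\varepsilon}\,\varphi(z)}{2z^2},\qquad V=\frac{\kappa\,\varepsilon_*}{z}.$$
For $\rho\in[0,1)$, let $\psi(\rho)=1-\rho+\rho\log\rho$, with $\psi(0)=1$. The function $\psi$ is positive, continuous and decreasing. Put
$$\ell_0=\log(1/\delta),\qquad \ell_1=\log(K/\delta),\qquad L_*(\rho)=\frac{(\sqrt{\ell_0}+\sqrt{\ell_1})^2}{V\psi(\rho)}.$$

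**Assumption 2.** The parameters $\kappa,L,K,\delta,\varepsilon,\bar\varepsilon$ may depend on $n$. They satisfy $K\ge2$, $(K+1)L\le n$, $\delta\to0$, $\limsup\bar\varepsilon<1$ and $z\to\infty$.

The last condition is equivalent to $\kappa=o(\bar\varepsilon)$. We do not require $\bar\varepsilon<1/2$.

## 2 Phase Transition and Minimax Lower Bounds

There are two obstructions, according to the size of the actual contamination.

**Large $\varepsilon$ regime.** When $\varepsilon$ exceeds $\varepsilon_*$, a weak adversary can add to a real jump the same tail excess that would expose a fake one. The two then have the same law.

**Small $\varepsilon$ regime.** Below $\varepsilon_*$ the two laws differ, but the information per observation is only of order $V\psi(\varepsilon/\varepsilon_*)$. The strong adversary can also hide one fake jump among many real ones.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, together with one of the following:*

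*(a) $\liminf\varepsilon/\varepsilon_*>1$;*

*(b) $\varepsilon/\varepsilon_*\to\rho\in[0,1)$ and $\limsup L/L_*(\rho)<1$.*

*Then, for all large $n$, no procedure is both safe and successful.*

The procedure may depend on all the parameters. The proof also uses little of safety. Part (a) needs it only for a constant signal. Part (b) with $K=2$ needs it only for a signal with spacing at least $L$ and a single jump, which can be taken arbitrarily large. Hence the bound
$$L\ge\{4-o(1)\}\,\ell_0/V$$
applies to any method that is successful on clean data and that counts large jumps correctly, with probability $1-\delta$, at level $\bar\varepsilon$.

### 2.1 The cost of not knowing the contamination level

**The difficulty of the problem.** Suppose that $\varepsilon$ is known to be below a small multiple of $\kappa$. Then a spacing of order $\kappa^{-2}\log\{n/(L\delta)\}$ suffices for success, by Step 1 of Algorithm 1 below. Once safety is required, the factor $\kappa^{-2}$ in front of $\log(1/\delta)$ becomes
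$$\frac1V=\sqrt{\frac{8\pi}{1-\bar\varepsilon}}\;\frac{z^3e^{z^2/2}}{\kappa^2},$$
even if the data are clean. For the values $\bar\varepsilon=0.2$ and $\kappa=0.1$ used in the introduction, $\kappa^{-2}=100$, whereas the formulas give $1/V\approx10^9$ and $\varepsilon_*\approx4\times10^{-8}$.

**The role of Assumption 1.** Two natural enlargements of the inlier class leave no room for adaptation.

First, allow all inlier laws with variance at most one. If $\kappa\le2\sqrt{\bar\varepsilon}$, the two laws with mass $1-\bar\varepsilon$ at $0$ and mass $\bar\varepsilon$ at $\pm\kappa/(2\bar\varepsilon)$ are admissible, and their means differ by $\kappa$. Both are also $\bar\varepsilon$-contaminations of the point mass at $0$. This is a variant of a construction in [6].

Second, allow Gaussian inliers with unknown variance; compare [7]. The density ratio of $(1-\bar\varepsilon)\mathcal N(0,1-\bar\varepsilon)$ to $\mathcal N(\pm\kappa/2,1)$ has supremum $\exp\{\kappa^2/(8\bar\varepsilon)-a/2\}$. This is at most one when $\kappa\le2\bar\varepsilon$.

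In both cases a clean jump can be faked exactly, at every spacing.

## 3 The Propose-and-Certify Algorithm

### 3.1 Methodology

Apparent jumps are visible in the bulk of the data, so a small subsample suffices to find them. We use the remaining observations to test whether the list of apparent jumps could have come from a signal with fewer change points.

Write
$$\alpha=1-\bar\varepsilon,\quad\theta=\kappa/2,\quad\gamma=\theta/z,\quad\Delta=\theta/z^2,\quad W(x)=-z(x+z-\theta/2).$$
The coordinate $W$ is chosen so that $\alpha\varphi(x)/\varphi(x-\theta)=e^{\gamma W(x)}$.

Fix $\rho\in(0,1)$ and an integer $r\ge10$, and put $w_\rho=\log(1/\rho)$. For $y\in\mathbb R$ and $Z\sim\mathcal N(0,1)$, define
$$s_y(x)=\big(\min\{W(x),w_\rho\}+y\big)_+,\qquad \xi_y(x)=\gamma\{\alpha\,\mathbb Es_y(Z)-s_y(x)\},$$
$$G(y)=\{e^y-\rho(1+y+w_\rho)\}\,\mathbf 1\{y\ge-w_\rho\}.$$
Set $\xi_{-\infty}\equiv0$ and $G(-\infty)=0$. A large sum of the scores $\xi_y$ indicates a shortage of observations in the left tail, beyond what the adversary could have caused.

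The points $-2,-2+1/r,\dots,2$ divide $[-\infty,\infty]$ into $4r+2$ closed intervals, which we call *cells*. Let $h=r\lfloor L/r^2\rfloor$, and let block $b$ consist of the indices in $((b-1)h,bh]$, for $1\le b\le\lfloor n/h\rfloor$. Indices divisible by $r$ are called *pilot* indices.

**Algorithm 1.** The inputs are the data and $\kappa,L,K,\delta,\bar\varepsilon,\rho,r$.

*Step 1 (propose).* Let $M_b$ be a median of the pilot observations in block $b$. Flag an interior block $b$ if $|M_{b+1}-M_{b-1}|>\kappa/2$. Each maximal run of flagged blocks gives a candidate $bh$, where $b$ is its first block.

Call the candidates $\tilde\eta_1<\dots<\tilde\eta_k$, and put $\tilde\eta_0=0$ and $\tilde\eta_{k+1}=n$. If $k=0$ or $\min_j(\tilde\eta_{j+1}-\tilde\eta_j)<(r-2)h$, report no change point. Otherwise, for $\tilde\eta_j=bh$, set
$$X_{ji}=\operatorname{sgn}(M_{b+2}-M_{b-1})\,\{Y_i-(M_{b-1}+M_{b+2})/2\},$$
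with the convention $\operatorname{sgn}(0)=-1$.

*Step 2 (certify).* For an integer $0\le q\le r-3$ and a cell $I=[y,y']$, let
$$T(j,q,I)=\sum_{\tilde\eta_j-qh<i\le\tilde\eta_j-h}\xi_y(\Delta y-X_{ji})+\sum_{\tilde\eta_j+h<i\le\tilde\eta_j+qh}\xi_{-y'}(X_{ji}-\Delta y'),$$
$$v(j,q,I)=(q-1)_+\,h\,(1-1/r)\,V\{G(y)+G(-y')\},$$
where the sums run over non-pilot indices. Both quantities are zero when $q=0$.

A *pattern* is a tuple $\pi=(j,q,q',I,I')$ with $1\le j\le k$, cells $I,I'$ and non-negative integers $q,q'$ such that $q+q'=r-3$. We require $q'=0$ if $j=k$. Put
$$T_\pi=T(j,q,I)+T(j+1,q',I'),\qquad v_\pi=v(j,q,I)+v(j+1,q',I').$$
Let $\lambda_0=\sqrt{\ell_0}/(\sqrt{\ell_0}+\sqrt{\ell_1})$. If $T_\pi\le\lambda_0v_\pi$ for some pattern, report no change point.

*Step 3 (refine).* Otherwise report, for $j=1,\dots,k$,
$$\widehat\eta_j\in\operatorname*{arg\,min}_{|t-\tilde\eta_j|\le h}\ \sum_{\tilde\eta_j-h<i\le t}\operatorname{sgn}(X_{ji}).$$

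Patterns involve two neighbouring candidates because a single true change point may lie between them. Testing each candidate separately on disjoint windows would lose a constant factor.

### 3.2 Theoretical guarantees

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that, for some fixed $\rho\in[0,1)$,*
$$\limsup\varepsilon/\varepsilon_*\le\rho,\qquad\liminf L/L_*(\rho)>1,\qquad\kappa^2L/\log(n/L)\to\infty .$$
*Run Algorithm 1 with a sufficiently large constant $r$, replacing $\rho$ by a sufficiently small positive constant if $\rho=0$. Then, for all large $n$, the algorithm is safe. Moreover, for all $f\in\mathcal F(\kappa,L,K)$ and $\mathbb P\in\mathcal M(f,\varepsilon)$,*
$$\mathbb P\Big\{\widehat K=K(f)\ \text{ and }\ \max_j|\widehat\eta_j-\eta_j|\le200\,\kappa^{-2}\log(6K/\delta)\Big\}\ge1-\delta .$$

The input $\rho$ only specifies the contamination levels at which success is sought. Safety holds at every level up to $\bar\varepsilon$.

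### 3.3 Optimality of the algorithm

Theorems 1 and 2 match in both $\varepsilon$ and $L$, including constants. The third condition in Theorem 2 says that the spacing is of larger order than the uncontaminated boundary $\kappa^{-2}\log(n/L)$. The localisation error has the order obtained without contamination [10].

In the parametrisation of [6], the two theorems give the following boundary.

**Corollary 1.** *Under Assumption 1, fix $\bar\varepsilon\in(0,1)$ and $c,\tau>0$. Let $\delta=n^{-c}$, $K\ge2$, $(K+1)L\le n$ and $\varepsilon'=\max\{\varepsilon,\log(n)/L\}\to0$. Set*
$$\kappa=\tau\,\log\Big(\frac1{1-\bar\varepsilon}\Big)\sqrt{\frac2{\log(1/\varepsilon')}} .$$
*For all large $n$, a safe and successful procedure exists if $\tau>1$, and none exists if $\tau<1$.*

One might instead place an adaptive confidence interval inside a sliding window. By a *scanning rule of width $h$* we mean a procedure that applies a test to each window of $h$ consecutive observations, and reports at least one change point exactly when some test rejects. The tests may differ between windows and may be independently randomised. ARC, with its tuning parameters fixed in advance, is such a rule, and its guarantee in [6] requires a width below $L$.

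**Proposition 1.** *Under Assumptions 1 and 2, consider a safe scanning rule of width $h=o(n)$. Suppose that it reports a change with probability at least $3/4$ for every uncontaminated signal with a single jump of size $\kappa$, located in $[n/4,3n/4]$. Then*
$$h\ge\{1-o(1)\}\log(n/h)/V .$$

A successful and safe scanning rule of width at most $L=o(n)$ therefore needs $L\gtrsim\log(n/L)/V$. Since $V=o(\kappa^2)$, this exceeds the requirement of Theorem 2 by an unbounded factor whenever $\log(K/\delta)=o\{\log(n/L)\}$. A scanning rule must allow for an attack in every window, whereas Algorithm 1 first looks at where jumps appear.

## 4 Conclusion

For Gaussian inliers with known variance, jumps much smaller than $\bar\varepsilon$ can be detected without giving up protection at level $\bar\varepsilon$. This requires exponentially long segments and exponentially light actual contamination, and we have identified both thresholds with their constants.

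The results are asymptotic and do not cover $\kappa\asymp\bar\varepsilon$. Algorithm 1 was designed to attain the constants. It uses $\kappa$, $L$ and the bound $K$, and it discards all candidates when certification fails. A sharp version that certifies part of the candidate list remains to be found.

## References

[1] S. Bhatt, G. Fang and P. Li. Offline change detection under contamination. arXiv:2206.11214, 2022.

[2] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd edition. Springer, 1998.

[3] P. Fearnhead and G. Rigaill. Changepoint detection in the presence of outliers. *J. Amer. Statist. Assoc.*, 2019.

[4] K. Frick, A. Munk and H. Sieling. Multiscale change point inference. *J. Roy. Statist. Soc. B*, 2014.

[5] P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.

[6] M. Li and Y. Yu. Adversarially robust change point detection. *NeurIPS*, 2021. arXiv:2105.10417.

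[7] Y. Luo and C. Gao. Adaptive robust confidence intervals. arXiv:2410.22647, 2024.

[8] E. Y. N. Tang, Y. Chen, M. Li and Y. Yu. Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737, 2026.

[9] S. Vallinayagam, A. Pensia and V. Jog. On the sample complexity of robust binary hypothesis testing. arXiv:2605.24741, 2026.

[10] N. Verzelen, M. Fromont, M. Lerasle and P. Reynaud-Bouret. Optimal change-point detection and localization. *Ann. Statist.*, 2023.

[11] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 1965.

[12] Q. Wang, S. Chai and C. Gao. Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992, 2026.

[13] L. Wasserman and K. Roeder. High-dimensional variable selection. *Ann. Statist.*, 2009.

# Supplementary material

## A Technical details regarding the Gaussian tail

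Throughout, Assumption 2 is in force and we use the notation of Section 3.1. In particular, $a=\theta z$ is bounded, $a=O(\bar\varepsilon)$ and $\theta,\gamma\to0$. We write $\mathbb E_\mu$ for expectation under $Y\sim\mathcal N(\mu,1)$, and $W=W(Y)$. A law $Q$ is an $\varepsilon$-contamination of $F$ exactly when $Q\ge(1-\varepsilon)F$ as measures.

Under $\mathcal N(\theta,1)$, the density of $W$ is
$$z^{-1}\varphi(z+\theta/2+w/z)=p\exp\{-(1+\gamma/2)w-w^2/(2z^2)\},\tag{1}$$
where $p=z^{-1}\varphi(z)\,e^{-a/2-\theta^2/8}\to0$. Consequently
$$p\gamma\sim\varepsilon_*,\qquad2p\gamma^2\sim V.\tag{2}$$
We shall also use, for $x>0$,
$$\int_0^\infty\min(w,x)^2e^{-w}\,dw=2\psi(e^{-x}),\qquad\int_0^\infty w\min(w,x)\,e^{-w}\,dw=2\psi(e^{-x})+xe^{-x}.\tag{3}$$
The first identity also holds for $x=\infty$.

The pair of laws in the next lemma has Huber's least favourable form.

**Lemma A.1.** *Fix $x\in(0,\infty]$. There are mutually absolutely continuous laws $P,Q$ on $\mathbb R$, depending on $n$, with the following properties.*

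*(i) $Q\ge\alpha\,\mathcal N(0,1)$ and $Q\ge(1-\nu)\,\mathcal N(\theta,1)$, where $\nu\sim\varepsilon_*$.*

*(ii) $P\ge(1-\nu')\,\mathcal N(\theta,1)$, where $\nu'\le\{e^{-x}+o(1)\}\varepsilon_*$. If $x=\infty$, then $P=\mathcal N(\theta,1)$.*

*(iii) For every fixed $u\in\mathbb R$,*
$$\log\mathbb E_P\{(dQ/dP)^u\}=\tfrac12V\psi(e^{-x})\{u(u-1)+o(1)\}.$$

*Proof.* Define the densities of $Q$ and $P$ with respect to $\mathcal N(\theta,1)$ to be
$$\max\{e^{\gamma W},1-\nu\}\qquad\text{and}\qquad(1-\nu')\,e^{\gamma(W-x)_+},$$
where $\nu$ and $\nu'$ make the total masses equal to one. A suitable $\nu\in(0,1)$ exists by continuity, because $\mathbb E_\theta e^{\gamma W}=\alpha<1$. The three inequalities between measures are immediate.

By (1) and dominated convergence,
$$\nu'\le\mathbb E_\theta\{e^{\gamma(W-x)_+}-1\}=p\gamma\{e^{-x}+o(1)\},$$
which proves (ii).

The normalisation of $Q$ says that
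$$\mathbb E_\theta\min\{\nu,(1-e^{\gamma W})_+\}=\mathbb E_\theta(e^{\gamma W}-1)_+=:D.$$
By (1), $D\sim p\gamma$. Since $\gamma=a/z^2$, this gives $D=o(\bar\varepsilon)$. The event $\{Y\ge(\theta-z)/2\}$ has probability $1-o(1)$, and on it $1-e^{\gamma W}\ge1-\sqrt\alpha\ge\bar\varepsilon/2$. Hence
$$\{1-o(1)\}\min(\nu,\bar\varepsilon/2)\le D\le\nu.$$
It follows that $\nu\sim D$, which proves (i).

For (iii), put $U=\log(dQ/dP)$. Uniformly on $\mathbb R$,
$$U=\gamma\min(W_+,x)+O(p\gamma).$$
Under $P$, the density of $W$ at each $w>0$ is $pe^{-w}\{1+o(1)\}$, and for large $n$ it is at most $pe^{-w/2}$. By (2) and (3), for any constant $C$,
$$\mathbb E_PU^2=V\{\psi(e^{-x})+o(1)\},\qquad\mathbb E_P\big(|U|^3e^{C|U|}\big)=O(p\gamma^3)=o(V).$$
Since $\mathbb E_Pe^U=1$, Taylor's theorem gives
$$\mathbb E_Pe^{uU}-1=\mathbb E_P\{e^{uU}-1-u(e^U-1)\}=\tfrac12u(u-1)\,\mathbb E_PU^2+o(V).$$
As $V\to0$, taking logarithms proves (iii). ∎

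**Lemma A.2.** *Fix $\rho\in(0,1)$ and $y\in\mathbb R$, and suppose that $\limsup\varepsilon/\varepsilon_*\le\rho$.*

*(i) If the law of $X$ is an $\bar\varepsilon$-contamination of $\mathcal N(\mu,1)$ with $\mu\le0$, then for $\lambda\ge0$,*
$$\log\mathbb Ee^{\lambda\xi_y(X)}\le\tfrac12\lambda^2V\{G(y)+o(1)\}.$$

*(ii) If the law of $X$ is an $\varepsilon$-contamination of $\mathcal N(\mu,1)$ with $\mu\ge\theta':=\theta+\Delta(y-1/z)$, then for $0\le\lambda\le1$,*
$$\log\mathbb Ee^{-\lambda\xi_y(X)}\le(\lambda^2/2-\lambda)VG(y)+o(V).$$

*The remainders are uniform in $\lambda$, $\mu$ and the contamination distribution.*

*Proof.* If $y\le-w_\rho$, then $\xi_y\equiv0$ and there is nothing to prove. Otherwise $s=s_y$ is non-increasing, takes values in $[0,\bar s]$ with $\bar s=y+w_\rho$, and vanishes where $W\le-y$.

At a point $x$ with $W(x)=w$,
$$\log\frac{\varphi(x-\theta')}{\varphi(x-\theta)}=-(\theta'-\theta)(z+\theta'/2+w/z)=-\gamma y+o(\gamma)(1+|w|),$$
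uniformly in $w$. Recall also that $\alpha\varphi(x)/\varphi(x-\theta)=e^{\gamma w}$. The difference between the second ratio and the first, divided by $\gamma$, therefore tends to $w+y$.

Integrating against (1) over $w\ge-y$, and using dominated convergence and (3), we obtain
$$\alpha\mathbb E_0s^2=2p\{G(y)+o(1)\},\qquad\mathbb E_{\theta'}s^2=2p\{G(y)+o(1)\},\tag{4}$$
$$\alpha\mathbb E_0s-\mathbb E_{\theta'}s=p\gamma\{2G(y)+\rho\bar s+o(1)\}.\tag{5}$$

For (i), the function $1-e^{-\lambda\gamma s}$ is non-negative and non-increasing. Therefore
$$\log\mathbb Ee^{-\lambda\gamma s(X)}\le-\alpha\mathbb E_0(1-e^{-\lambda\gamma s})\le-\lambda\gamma\alpha\mathbb E_0s+\tfrac12\lambda^2\gamma^2\alpha\mathbb E_0s^2 .$$
Adding $\lambda\gamma\alpha\mathbb E_0s$ and applying (2) and (4) proves (i).

For (ii), the function $e^{\lambda\gamma s}-1$ is non-negative and non-increasing. Therefore
$$\begin{aligned}\log\mathbb Ee^{\lambda\gamma s(X)}&\le\mathbb E_{\theta'}(e^{\lambda\gamma s}-1)+\varepsilon(e^{\lambda\gamma\bar s}-1)\\&=\lambda\gamma(\mathbb E_{\theta'}s+\varepsilon\bar s)+\tfrac12\lambda^2\gamma^2\mathbb E_{\theta'}s^2+O(p\gamma^3).\end{aligned}$$
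Subtract $\lambda\gamma\alpha\mathbb E_0s$, and use (2), (4), (5) and $\varepsilon\le\{\rho+o(1)\}p\gamma$. ∎

**Lemma A.3.** *Let $0<x\le1$ and $\varepsilon\le x/10$. Let $X_1,X_2,\dots$ be independent, each with a law that is an $\varepsilon$-contamination of $\mathcal N(\mu,1)$. The probability that, for some $N'\ge N$, at least half of $X_1,\dots,X_{N'}$ are at least $\mu+x$ is at most $e^{-2Nx^2/25}$. The same holds for values at most $\mu-x$.*

*Proof.* Put $g=x/5$ and $J_i=\mathbf 1\{X_i\ge\mu+x\}$. Then $\mathbb EJ_i\le1/2-x/3+\varepsilon\le1/2-g$. By Hoeffding's lemma,
$$\exp\Big\{4g\sum_{i\le t}(J_i-1/2+g)-2g^2t\Big\}$$
is a supermartingale in $t$. On the event in question it reaches $e^{2g^2N}$. The maximal inequality for non-negative supermartingales gives the bound. The second claim follows by symmetry. ∎

## B Proofs of the results in Section 2

**Proof of Theorem 1(a).** Take $Q$ from Lemma A.1. Draw the first $\lfloor n/2\rfloor$ observations from the reflection of $Q$ about zero, and the rest from $Q$. This joint law belongs to $\mathcal M(0,\bar\varepsilon)$.

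For large $n$ we have $\nu\le\varepsilon$. The same law then belongs to $\mathcal M(f,\varepsilon)$, where $f\in\mathcal F(\kappa,L,K)$ jumps once, from $-\theta$ to $\theta$. Safety and success would give $1-\delta\le\mathbb P(\widehat K=1)\le\delta$, which is false for large $n$. ∎

**Proof of Theorem 1(b).** If $\rho=0$, take $x=\infty$. Otherwise take $x>\log(1/\rho)$ close to $\log(1/\rho)$. With $V'=V\psi(e^{-x})$, we can arrange that
$$\limsup\frac{LV'}{(\sqrt{\ell_0}+\sqrt{\ell_1})^2}<1.\tag{6}$$
Let $P,Q$ be as in Lemma A.1. For large $n$ we have $\nu'\le\varepsilon\le\bar\varepsilon$.

*Step 1: reduction to a testing problem.* Let $m=\lfloor K/2\rfloor$, and take any $R\ge1$. Consider $m$ groups of $2L$ variables, all independent. Under $\mathbb P_0$ every variable has law $P$. Under $\mathbb P_j$, for $1\le j\le m$, the variables in group $j$ have law $Q$ and the others have law $P$.

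Form a series from the groups in order. In group $j$, map each of the first $L$ variables $X$ to $jR-X$, and each of the last $L$ to $jR+X$. Append $n-2mL\ge L$ clean observations with mean $(m+1)R$.

Under $\mathbb P_0$, the inlier means in group $j$ are $jR-\theta$ and $jR+\theta$. For large $n$, the signal belongs to $\mathcal F(\kappa,L,K)$, has $2m$ change points and is contaminated at level at most $\varepsilon$.

Under $\mathbb P_j$, the inlier mean can be taken to be $jR$ throughout group $j$. The signal then has $2m-1$ change points and is contaminated at level at most $\bar\varepsilon$.

For a safe and successful procedure, the event $A=\{\widehat K=2m\}$ therefore satisfies
$$\mathbb P_0(A^c)\le\delta,\qquad\mathbb P_j(A)\le\delta\quad(1\le j\le m).\tag{7}$$

Suppose that (7) can be achieved for infinitely many $n$. Pass to a subsequence along which $\ell_0/\ell_1\to\beta\in[0,1]$. Then $\log(m)/\ell_1\to1-\beta$.

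The testing problem (7) remains solvable when the groups are enlarged, since extra variables can be ignored. By (6), and because $V'\to0$ and $\ell_1\to\infty$, we may thus assume that
$$LV'/\ell_1\to\zeta,$$
where $\zeta<(1+\sqrt\beta)^2$ is as close to $(1+\sqrt\beta)^2$ as we wish.

The log-likelihood ratios $S_j=\log(d\mathbb P_j/d\mathbb P_0)$ are i.i.d. under $\mathbb P_0$. By Lemma A.1(iii),
$$\ell_1^{-1}\log\mathbb E_{\mathbb P_0}e^{uS_j}\to\zeta u(u-1)\qquad\text{for every }u\in\mathbb R.\tag{8}$$

*Step 2: the case $\beta=0$.* Here $\zeta<1$, so we can choose $u\in(1,2]$ with $u\zeta<1$. The von Bahr–Esseen inequality [11] states that $\mathbb E|\sum_jZ_j|^u\le2\sum_j\mathbb E|Z_j|^u$ for independent centred variables and $1\le u\le2$. It gives
$$\mathbb E_{\mathbb P_0}\Big|\frac1m\sum_{j=1}^me^{S_j}-1\Big|^u\le2m^{1-u}\big(1+\mathbb E_{\mathbb P_0}e^{uS_1}\big)=\exp\big[\{(u-1)(u\zeta-1)+o(1)\}\ell_1\big]\to0 .$$
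Thus the total variation distance between $\mathbb P_0$ and $m^{-1}\sum_{j\ge1}\mathbb P_j$ tends to zero. By (7) it is at least $1-2\delta$, a contradiction.

*Step 3: the case $\beta>0$.* Take $1<\sqrt\zeta<1+\sqrt\beta$. Then $2\sqrt\zeta-\zeta>1-\beta$, so we can fix $t$ with
$$1-\beta<t<2\sqrt\zeta-\zeta .$$
Let $B_j=\{S_j>t\ell_1\}$. The limit in (8) is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem [2, Theorem 2.3.6], $S_j/\ell_1$ therefore satisfies a large deviation principle with speed $\ell_1$, whose rate function is the Legendre transform of that limit. In particular,
$$\ell_1^{-1}\log\mathbb P_0(B_j)\to-\frac{(t+\zeta)^2}{4\zeta}>-1 .$$
Since $m/\delta\ge e^{\ell_1}/3$, it follows that $m\,\mathbb P_0(B_1)/\delta\to\infty$. By independence, for large $n$,
$$\mathbb P_0\Big(\bigcup_jB_j\Big)\ge\tfrac12\min\{1,m\,\mathbb P_0(B_1)\}\ge2\delta .$$
Combining this with (7),
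$$m\delta\ge\sum_j\mathbb P_j(A\cap B_j)\ge e^{t\ell_1}\sum_j\mathbb P_0(A\cap B_j)\ge e^{t\ell_1}(2\delta-\delta).$$
Hence $t\le\log(m)/\ell_1\to1-\beta$, a contradiction. ∎

## C Proofs of the results in Section 3

**Proof of Theorem 2.** By continuity of $\psi$, we may assume that $\rho>0$. Note that $L\ge\ell_1/V\to\infty$ for large $n$.

*Step 1: the information in a pattern.* The function $G$ is convex and non-decreasing, with $G(0)=\psi(\rho)\le1$ and $G(2)\ge e^2-3>2$. Every cell $[y,y']$, including the two unbounded ones, therefore satisfies
$$G(y)+G(-y')\ge2G\{-1/(2r)\}.$$
Also $(q-1)_++(q'-1)_+\ge r-5$ and $h\sim L/r$. Hence every pattern has
$$v_\pi\ge\{2-o(1)\}(1-5/r)(1-1/r)\,G\{-1/(2r)\}\,LV .$$
Since $\liminf L/L_*(\rho)>1$, we can fix $r$ and $c>0$ such that, for large $n$ and all patterns,
$$v_\pi\ge2(1+c)(\sqrt{\ell_0}+\sqrt{\ell_1})^2\qquad\text{and}\qquad v_\pi\ge LV\psi(\rho).\tag{9}$$

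The spacing check in the algorithm ensures that the windows of a pattern are disjoint and lie in $\{1,\dots,n\}$. Given the pilot observations, $T_\pi$ is thus a sum of at most $2L$ independent terms. Only finitely many values of $y$ occur. By (9), remainders of size $o(V)$ per term add up to $o(v_\pi)$, uniformly over patterns.

*Step 2: safety.* Let $f$ be arbitrary and $\mathbb P\in\mathcal M(f,\bar\varepsilon)$. Condition on the pilot observations. The algorithm can overestimate only if $k>K(f)$ and the spacing check is passed, so assume both.

We claim that there are $j,q,q'$, as in the definition of a pattern, such that $f$ is constant on each of
$$(\tilde\eta_j-qh,\ \tilde\eta_j+qh]\qquad\text{and}\qquad(\tilde\eta_{j+1}-q'h,\ \tilde\eta_{j+1}+q'h].$$
If $f$ is constant, take $j=1$ and $q'=0$. Otherwise map each candidate to its nearest true change point, breaking ties to the left. This map is non-decreasing and not injective, so two consecutive candidates have the same image. Their distances $d,d'$ to it satisfy $d+d'\ge(r-2)h$. Hence $\lfloor d/h\rfloor+\lfloor d'/h\rfloor\ge r-3$, and we can choose $q\le d/h$ and $q'\le d'/h$ with $q+q'=r-3$. This proves the claim.

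Choose $I=[y,y']$ so that the common inlier mean of the $X_{ji}$ on the first interval lies in $[\Delta y,\Delta y']$. Choose $I'$ in the same way for the second interval. For an empty interval any cell will do.

The resulting pattern $\pi$ depends only on $f$ and the pilot observations. Every non-zero score in $T_\pi$ is evaluated at a variable with inlier mean at most zero. Markov's inequality, Lemma A.2(i) with $\lambda=\lambda_0$, and (9) give
$$\mathbb P(T_\pi>\lambda_0v_\pi\mid\text{pilot})\le\exp\big[-\{1-o(1)\}\lambda_0^2v_\pi/2\big]\le e^{-\ell_0}=\delta .$$
Change points are reported only if this pattern exceeds its threshold. This proves safety.

*Step 3: the candidates.* From now on, let $f\in\mathcal F(\kappa,L,K)$ and $\mathbb P\in\mathcal M(f,\varepsilon)$. Let $b_j$ be the block containing $\eta_j$. Each block contains $N=h/r\sim L/r^2$ pilot indices. Let $\mathcal E$ be the event that both of the following hold.

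- In each block on which $f$ is constant, $M_b$ is within $\kappa/8$ of that constant.
- In each of the blocks $b_j\pm1$ and $b_j\pm2$, the error of $M_b$ is at most $\Delta/z$.

We have $\varepsilon=o(\Delta/z)$, so Lemma A.3 applies and gives
$$\mathbb P(\mathcal E^c)\le\frac{2n}h\exp\Big(-\frac{N\kappa^2}{800}\Big)+8K\exp\Big(-\frac{2N\Delta^2}{25z^2}\Big)\le\frac\delta3$$
for large $n$. The last inequality uses $\kappa^2L/\log(n/L)\to\infty$, $L\ge\ell_1/V$ and $V=o(\Delta^2/z^2)$.

On $\mathcal E$, every $b_j$ is flagged, and every flagged block is within one of some $b_j$. Consecutive $b_j$ differ by at least $r$. Hence $k=K(f)$ and $\tilde\eta_j\in\{(b_j-1)h,\,b_jh\}$, so $|\tilde\eta_j-\eta_j|\le h$. If $k=0$ the output is correct. Otherwise the spacing check is passed.

Moreover, on $\mathcal E$ the inlier mean of $X_{ji}$ is at most $-\theta+\Delta/z$ on the segment ending at $\eta_j$. It is at least $\theta-\Delta/z$ on the next segment.

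*Step 4: certification.* Condition on pilot observations for which $\mathcal E$ holds. The two sums in $T(j,q,I)$ run over indices in the two segments adjacent to $\eta_j$, because $|\tilde\eta_j-\eta_j|\le h$ and $(q+1)h\le L$. Lemma A.2(ii) therefore applies to every non-zero score. With $\lambda=1-\lambda_0\ge1/2$, it gives
$$\mathbb P(T_\pi\le\lambda_0v_\pi\mid\text{pilot})\le\exp\big[-\{1-o(1)\}(1-\lambda_0)^2v_\pi/2\big]\le e^{-(1+c/2)\ell_1}.$$
There are at most $Kr(4r+2)^2$ patterns. For large $n$, certification thus fails with conditional probability at most $\delta/3$.

*Step 5: localisation.* Suppose that the jump at $\eta_j$ is upward; the other case is symmetric. On $\mathcal E$, the midpoint used to define $X_{ji}$ lies between the two levels, at distance at least $\kappa/4$ from each.

Let $t\ge1$ be an integer. If $\widehat\eta_j\ge\eta_j+t$, minimality gives $\sum_{\eta_j<i\le\widehat\eta_j}\operatorname{sgn}(X_{ji})\le0$. At least half of these observations then satisfy $Y_i\le f_i-\kappa/4$. If $\widehat\eta_j\le\eta_j-t$, then in the same way at least half of the observations in $(\widehat\eta_j,\eta_j]$ satisfy $Y_i\ge f_i+\kappa/4$.

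These conclusions involve only deterministic thresholds. By Lemma A.3, the probability that either occurs for some $j$ is at most $2Ke^{-\kappa^2t/200}$. This is at most $\delta/3$ for $t=\lceil200\kappa^{-2}\log(6K/\delta)\rceil$. Adding the failure probabilities from Steps 3, 4 and 5 completes the proof. ∎

**Proof of Corollary 1.** We have $z^2/2=\tau^{-2}\log(1/\varepsilon')\to\infty$, so Assumption 2 holds. Both $\varepsilon_*$ and $V$ are of the form $(\varepsilon')^{\tau^{-2}+o(1)}$. Also $(\sqrt{\ell_0}+\sqrt{\ell_1})^2\asymp\log n$.

If $\tau>1$, then $\varepsilon/\varepsilon_*\to0$, $L/L_*(0)\to\infty$ and $\kappa^2L/\log n\ge\kappa^2/\varepsilon'\to\infty$. Theorem 2 applies.

If $\tau<1$, split the sequence into two parts. Along the part where $\varepsilon'=\varepsilon$, Theorem 1(a) applies. Along the other part, $L/L_*(0)\to0$. A successful procedure is also successful at contamination level zero, so Theorem 1(b) applies with $\rho=0$. ∎

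**Proof of Proposition 1.** Take $x=\infty$ in Lemma A.1, so that $P=\mathcal N(\theta,1)$. For large $n$, choose $m\ge n/(5h)$ disjoint stretches of $2h$ indices in $[n/4,3n/4]$. Let $A_i$ be the event that some window contained in stretch $i$ rejects.

Let $\mathbf P$ be the law of a stretch whose first half is drawn from the reflection of $P$ and whose second half is drawn from $P$. Define $\mathbf Q$ from $Q$ in the same way.

Consider the clean signal that jumps from $-\theta$ to $\theta$ at the centre of stretch $i$. Apply safety to the constant signals $-\theta$ and $\theta$. It shows that, with probability at least $1-2\delta$, no window lying on one side of the jump rejects. Every other window is contained in the stretch. Hence $\mathbf P(A_i)\ge3/4-2\delta\ge1/2$ for every $i$.

Now take $f\equiv0$ and give every stretch the law $\mathbf Q$, which is admissible at level $\bar\varepsilon$. The events $A_i$ are independent, and safety gives $\prod_i\{1-\mathbf Q(A_i)\}\ge1-\delta\ge e^{-1}$. Thus $\mathbf Q(A_i)\le1/m$ for some $i$.

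For fixed $u>1$, Hölder's inequality and Lemma A.1(iii), applied with exponent $1-u$, give
$$2^{-u}\le\mathbf P(A_i)^u\le\mathbf Q(A_i)^{u-1}\,\mathbb E_{\mathbf P}\{(d\mathbf Q/d\mathbf P)^{1-u}\}\le m^{1-u}\exp\big[hV\{u(u-1)+o(1)\}\big].$$
Since $m\ge n/(5h)\to\infty$, it follows that $\liminf hV/\log(n/h)\ge1/u$. Letting $u\downarrow1$ completes the proof. ∎
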